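# Pairwise Supervision Can Replace Class Labels at a Sharp Exchange Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary decision boundary can be learned from pairs of patterns annotated only as similar or dissimilar. Existing analyses give convergence rates for particular methods, but do not say how many pairs are needed to replace a given number of class labels. We determine this exchange rate. Every learner that uses $n$ labels can be converted into one that uses $m>n$ independent pairs and whose logistic risk, up to label permutation, is at most $m/(m-n)$ times as large on every distribution, apart from lower-order terms. This factor is optimal for every ratio $m/n$. In particular, if $n$ labels provide $J$ bits about a new label, then $n/J$ pairs are the exact worst-case threshold for beating chance. We also find the exact threshold for transferring vanishing risk with $K$ classes. For balanced classes it is $\log K/h(1/K)$ pairs per label, where $h$ is the binary entropy.

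## 1 Introduction

In similarity learning, an annotator reports whether two patterns share a class and does not name the class. Bao et al. (2022) showed that such *pairwise supervision* determines a binary decision boundary: a classifier with error $r$ has pairwise error $2r(1-r)$, so minimizing the latter minimizes the former up to label permutation. Their analysis puts $n^2$ pairs on the same footing as $n$ labels. In their experiments, however, pairs were more efficient than this comparison suggests.

We ask how many pairs a label is actually worth. Suppose that some procedure learns well from $n$ labels. It may exploit any structure of the problem, and need not come with a hypothesis class or a generalization bound. *What does its success alone imply about learning from $m$ pairs?*

The answer for the logistic risk is a factor of exactly $m/(m-n)$. We give the conversion in Section 3.1 and show its optimality in Section 3.2. One consequence is that $1.01n$ pairs achieve vanishing error whenever $n$ labels do, while $0.99n$ pairs may be no better than guessing. Section 3.3 treats multiple classes, and Section 4 develops the entropy inequalities behind the conversion.

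**Remark 1 (Scope).** Our results concern sample size, and the converted learner is not computationally efficient. The exact factor is for the logistic risk. When only the classification error of the original learner is known, we locate the threshold for beating chance within a factor $2\ln2$.

**Related work.** Three lines of research are relevant.

*(A) Classification from pairs.* Bao et al. (2018), Shimada et al. (2021), Bao et al. (2022), and Tate et al. (2026) study risk minimization with pairwise labels. Duan and Principe (2023) argue that similarity labels suffice for training classifiers. These works analyze specific training methods.

*(B) Reductions between forms of supervision.* Gentile et al. (2013) convert online mistake bounds for class prediction into bounds for similarity prediction, losing a constant factor in the binary case. Herbster et al. (2015) prove a corresponding statement for the VC dimension. Hopkins et al. (2024) convert arbitrary learners by running them on all labelings of a sample and validating the outputs. We are not aware of an earlier sharp comparison of pairs and labels for arbitrary learners.

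*(C) Entropy methods.* We use the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012; Coja-Oghlan et al., 2018). Interpolation between parity and single-bit observations, together with the power series of the binary entropy, comes from the analysis of sparse codes (Montanari, 2005). The treatment of entropy through a first-order evolution equation is related to Dominguez and Mourrat (2024). Our additions are a comparison between two states of knowledge and a truncated interpolation (Lemmas 2 and 3). The lower bounds use classical random coding and its strong converse.

## 2 Problem setup

Let $\mathcal X$ be a measurable space and $P$ a distribution on $\mathcal X\times\mathcal Y$, where $|\mathcal Y|=K\ge2$. In the binary case, $\mathcal Y=\{\pm1\}$. The logarithm $\log$, the Shannon entropy $H$, and the binary entropy $h$ are in base two.

**Risks.** For a classifier $g$ and a probabilistic predictor $q$, let
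$$R_{\rm point}(g)=P(g(X)\ne Y),\qquad L_{\rm point}(q)=\mathbb E[-\log q_Y(X)].$$
Their minima over permutations of the output labels are denoted by $R_{\rm clus}$ and $L_{\rm clus}$. In the binary case we identify $q$ with the score $f=\ln(q_{+1}/q_{-1})$. Then $L_{\rm point}(f)=\mathbb E\log(1+e^{-Yf(X)})$ is the logistic risk, and the uninformative score $f=0$ has risk one.

**Learners.** A *label learner* receives $n$ independent examples from $P$. A *pair learner* receives independent triplets $(X,X',T)$. Here $(X,Y)$ and $(X',Y')$ are independent draws from $P$, and $T=+1$ if $Y=Y'$ and $T=-1$ otherwise. It receives no labels or additional unlabeled data.

Learners are measurable and may be randomized. The risk of a learner, such as $L_{\rm point}(A)$, is the expected risk of its output.

## 3 Replacing class labels with pairs

All proofs are in Appendix A.

### 3.1 Conversion of an arbitrary binary learner

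**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $K=2$, $m>n\ge1$, and $k\ge2$. For every learner $A$ using $n$ labels, there is a learner $B$ using $m+k+k^3$ pairs such that, for every $P$,*
$$L_{\rm clus}(B)\le\frac{m}{m-n}\left(L_{\rm point}(A)+C\,\frac mn\,\frac{\log k}{\sqrt k}\right).$$

For a fixed ratio $m/n$ and a fixed tolerance, the number of extra pairs does not depend on $n$, $A$, or $\mathcal X$. Taking $k$ of order $n^{1/4}$ shows that, for fixed $\alpha>1$, $\alpha n+o(n)$ pairs give
$$L_{\rm clus}(B)\le\frac{\alpha}{\alpha-1}L_{\rm point}(A)+o(1)\tag{1}$$
uniformly in $P$. If $L_{\rm point}(A)=1-J$, the leading term is below one exactly when $\alpha>1/J$.

**Corollary 1.** *Fix $\alpha>1$ and $r\in(0,\frac12)$. Every binary learner $A$ using $n$ labels can be converted into a learner $B$ using $\alpha n+o(n)$ pairs such that, whenever $R_{\rm point}(A)\le r$,*
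$$R_{\rm clus}(B)\le1-2^{-\alpha h(r)/(\alpha-1)}+o(1).$$

The leading term is $O_\alpha(r\log(1/r))$ for small $r$. It is below $\frac12$ whenever $\alpha>1/(1-h(r))$.

### 3.2 Optimality of the conversion

Below, a *problem* is a finite family of distributions on a finite space, all with the same known marginal on $\mathcal X$.

**Theorem 2.** *In each of the following cases, there are binary problems $\mathcal P_n$ and learners $A_n$ using $n$ labels with the stated risk throughout $\mathcal P_n$:*

*(a) $J\in(0,1]$ and $\alpha<1/J$, with $L_{\rm point}(A_n)\le1-J+o(1)$;*

*(b) $r\in(0,\frac12)$ and $\alpha<\dfrac{1-h(r)}{1-h(2r(1-r))}$, with $R_{\rm point}(A_n)\le r+o(1)$.*

*On these problems, every learner using at most $\alpha n+o(n)$ pairs has worst-case risk $R_{\rm clus}\ge\frac12-o(1)$ if it outputs a classifier, and $L_{\rm clus}\ge1-o(1)$ if it outputs a predictor.*

Letting $J$ increase to $1/\alpha$ in (a) shows that **the factor in (1) is optimal for every $\alpha>1$**. Letting $J$ increase to one shows that no finite factor is possible for $\alpha\le1$.

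The thresholds in Corollary 1 and Theorem 2(b) differ by a factor of at most $2\ln2<1.39$ (Appendix A.6). Both tend to one as $r\to0$, and both are of order $(1-2r)^{-2}$ as $r\to\frac12$.

### 3.3 The multi-class exchange rate

Fix a class prior $\pi$ with smallest entry $\pi_{\min}>0$, and define
$$\alpha_\pi=\sup\frac{\mathbb E\,H(\eta)}{\mathbb E\,h(\langle\eta,\eta'\rangle)}.\tag{2}$$
The supremum is over finitely supported random probability vectors $\eta$ with $\mathbb E\eta=\pi$ and $\mathbb EH(\eta)>0$, and $\eta'$ is an independent copy.

A similarity bit is a function of two labels, so the denominator is at most $2\,\mathbb EH(\eta)$. Concavity of $h$ gives
$$\mathbb E\,h(\langle\eta,\eta'\rangle)\ge\mathbb E\sum_c\pi_c\,h(\eta_c)\ge\pi_{\min}\mathbb EH(\eta).\tag{3}$$
Hence $\frac12\le\alpha_\pi\le1/\pi_{\min}$.

**Theorem 3.**

*(a) Let $m>\alpha_\pi n$ and $k\ge2$. For every learner $A$ using $n$ labels, there is a learner $B$ using $m+k+k^3$ pairs such that, for every $P$ with class prior $\pi$,*
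$$R_{\rm clus}(B)\le\frac{C_\pi\,m}{m-\alpha_\pi n}\left(L_{\rm point}(A)+\frac{\log k}{\sqrt k}\right).$$
*The constant $C_\pi$ depends only on $\pi$.*

*(b) For every $\alpha<\alpha_\pi$, there are problems with class prior $\pi$ on which $n$ labels give $L_{\rm point}=o(1)$, while the worst-case clustering error from $\alpha n+o(n)$ pairs stays bounded away from zero.*

*(c) If $\pi$ is uniform, then $\alpha_\pi=\log K/h(1/K)$, and the error in (b) can be made $1-1/K-o(1)$.*

For $2$, $3$, and $10$ balanced classes, a label therefore costs $1$, about $1.73$, and about $7.08$ pairs, respectively.

### 3.4 Comparison with existing reductions

The closest general tool is the enumeration of Hopkins et al. (2024). In the binary case it produces $2^n$ candidates, which can be validated on $m$ pairs. Combined with the identity of Bao et al. (2022), this gives an additive clustering error of $O((n/m)^{1/4})$, or $O(n/m)$ when one candidate is perfect. At a fixed ratio $m/n$, neither bound vanishes with the risk of the original learner. The bound in Theorem 1 does so at every ratio above one.

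The results of Gentile et al. (2013) and Herbster et al. (2015) compare mistake bounds and VC dimensions up to constants. Theorem 1 compares risks on each distribution, allows arbitrary label noise, and has the optimal constant.

## 4 Entropy and sample complexity analysis

We first study a finite Bayesian experiment. Put $N=2m+2k$, and let $\mathbf Y\in\mathcal Y^N$ have an arbitrary prior. Let $\Pi$ be an independent uniform permutation, and put $Z_i=\mathbf Y_{\Pi(i)}$.

Let $E(t,s)$ be the joint entropy, given $\Pi$, of $t$ labels $Z_i$ and the similarity bits of $s$ pairs, all at disjoint positions. It does not depend on the choice of positions. Define
$$a(t,s)=\frac1k\sum_{j=0}^{k-1}\bigl[E(t+j+1,s)-E(t+j,s)\bigr],$$
$$b(t,s)=\frac1k\sum_{j=0}^{k-1}\bigl[E(t+j,s+1)-E(t+j,s)\bigr].$$
These are the conditional entropies of a new label and a new similarity bit, after a random number of extra labels has been revealed. We call nonnegative integers $(t,s)$ *admissible* if $t+2s\le2m$.

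Conditioning reduces entropy, so $a$ is nonincreasing in both arguments. The definitions and a telescoping sum give
$$a(t,s)-a(t,s+1)=b(t,s)-b(t+1,s),\tag{4}$$
$$0\le a(t,s)-a(t+1,s)\le(\log K)/k.\tag{5}$$

Let $\mathcal G_{t,s}$ be generated by $\Pi$, an independent uniform $j\in\{0,\dots,k-1\}$, the bits of the first $s$ consecutive pairs, and the next $t+j$ labels. The set $F$ of the last $k$ positions is unobserved for every admissible $(t,s)$. For $i\in F$, let $\eta_i$ be the conditional law of $Z_i$ given $\mathcal G_{t,s}$.

The first lemma is a form of the pinning lemma.

**Lemma 1.** *There is $\delta_k=O_K(\log k/\sqrt k)$ with $\delta_k\ge(\log K)/k$ such that, for every prior and admissible $(t,s)$,*
$$a(t,s)=\mathbb E\frac1k\sum_{i\in F}H(\eta_i),\qquad
\Bigl|b(t,s)-\mathbb E\frac1{k^2}\sum_{i,i'\in F}h(\langle\eta_i,\eta_{i'}\rangle)\Bigr|\le\delta_k.$$

Next we show that information which substantially helps to predict labels also helps to predict pairs. Consider the inequality
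$$b(t,s)-b(t',s)\ge\lambda\bigl[a(t,s)-a(t',s)\bigr]-\mu\,a(t,s)-\delta,\tag{6}$$
required for all admissible $(t,s)$ and $(t',s)$ with $t\le t'$.

**Lemma 2.**

*(a) If $K=2$, then (6) holds with $(\lambda,\mu,\delta)=(2p,p^2,2\delta_k)$ for every $p\in[0,1]$.*

*(b) For every $K$, (6) holds with $\lambda=2$, $\mu=2-1/\alpha_\pi$, and $\delta=C'_\pi(\delta_k+\mathbb E\|\hat\pi(\mathbf Y)-\pi\|_\infty)$. Here $\hat\pi(\mathbf Y)$ is the vector of class frequencies, and $C'_\pi\ge1$ depends only on $\pi$.*

This comparison can be integrated along a path that exchanges $\lambda$ labels for one pair at each step.

**Lemma 3.** *Suppose that (6) holds with $n/m\le\lambda\le2$, $\mu\ge0$, and $\delta\ge(\log K)/k$. Then*
$$(\lambda m-n)\bigl[a(0,m)-a(n,0)\bigr]\le m\bigl[\mu\,a(0,m)+4\delta\bigr].$$

Because these inequalities hold for every prior, the minimax theorem turns them into a procedure that needs no prior.

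**Lemma 4.** *Let $n\le2m$, $c>0$, and $\rho:\mathcal Y^N\to[0,\infty)$. Suppose that every prior satisfies*
$$a(0,m)\le c\,a(n,0)+\mathbb E\rho(\mathbf Y).$$
*For every learner $A$ using $n$ labels, one can construct from $m+k$ pairs a list $\mathcal Q$ of $K^k$ predictors, with all predicted probabilities at least $1/(kK)$, such that for every $P$,*
$$\mathbb E\min_{q\in\mathcal Q}L_{\rm point}(q)\le c\,L_{\rm point}(A)+\mathbb E_{P^N}\rho(Y_1,\dots,Y_N)+3/k.$$

The remaining $k^3$ pairs are used to select a member of this list.

**Discussion.** With $p=n/m$, Lemmas 2(a) and 3 give
$$a(0,m)\le\frac m{m-n}\Bigl(a(n,0)+\frac{8m}{n}\delta_k\Bigr).\tag{7}$$
This inequality holds for every random bit string. It says that, after a few bits are revealed, $m$ random pairwise parities leave essentially at most $m/(m-n)$ times as much uncertainty about a new bit as $n$ random coordinates do.

## 5 Conclusion

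For the logistic risk, the worst-case price of using $m$ pairs in place of $n$ labels is asymptotically the factor $m/(m-n)$. With multiple classes, the threshold for transferring vanishing risk is the entropy ratio (2). We have not determined the exact threshold for beating chance in terms of classification error alone, nor whether the factor $\log(1/r)$ after Corollary 1 is necessary.

## A Proofs of Theorems and Lemmas

### A.1 Proof of Lemma 1

Write $\mathcal G=\mathcal G_{t,s}$. For distinct $i,i'\in F$, invariance under the choice of positions gives
$$H(Z_i\mid\mathcal G)=a(t,s),\qquad H(\mathbf 1\{Z_i=Z_{i'}\}\mid\mathcal G)=b(t,s),$$
$$I(Z_i;Z_{i'}\mid\mathcal G)=a(t,s)-a(t+1,s)\le(\log K)/k.$$
The first identity proves the formula for $a$.

Put $D=|\Pr(Z_i=Z_{i'}\mid\mathcal G)-\langle\eta_i,\eta_{i'}\rangle|$. Pinsker's and Jensen's inequalities give $\mathbb ED\le\sqrt{(\log K)/k}$. Since $|h(u)-h(v)|\le h(|u-v|)$ and $h$ is concave, for $k\ge4\log K$ we have
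$$|b(t,s)-\mathbb Eh(\langle\eta_i,\eta_{i'}\rangle)|\le h\bigl(\sqrt{(\log K)/k}\bigr).$$
Including the terms $i=i'$ in the average changes it by at most $1/k$. Smaller values of $k$ are covered by enlarging the constant. ∎

### A.2 Proof of Lemma 2

**(a)** We use the expansion
$$h\Bigl(\frac{1+u}2\Bigr)=\sum_{l\ge1}c_l(1-u^{2l}),\qquad c_l=\frac1{2l(2l-1)\ln2},\qquad\sum_lc_l=1.\tag{8}$$
Let $u_i=\mathbb E[Z_i\mid\mathcal G_{t,s}]$ and $w_l=k^{-1}\sum_{i\in F}u_i^{2l}$. Since $\langle\eta_i,\eta_{i'}\rangle=(1+u_iu_{i'})/2$, Lemma 1 gives
$$a(t,s)=\mathbb E\sum_lc_l(1-w_l),\qquad\Bigl|b(t,s)-\mathbb E\sum_lc_l(1-w_l^2)\Bigr|\le\delta_k.$$

Define $w'_l$ in the same way from $\mathcal G_{t',s}\supseteq\mathcal G_{t,s}$, and let $v_l=\mathbb E[w'_l\mid\mathcal G_{t,s}]$. Jensen's inequality gives $w_l\le v_l\le1$ and $\mathbb E(w'_l)^2\ge\mathbb Ev_l^2$. Therefore
$$b(t,s)-b(t',s)\ge\mathbb E\sum_lc_l(v_l^2-w_l^2)-2\delta_k,$$
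$$a(t,s)-a(t',s)=\mathbb E\sum_lc_l(v_l-w_l).$$

It remains to check that, for $0\le w\le v\le1$,
$$v^2-w^2-2p(v-w)+p^2(1-w)\ge0.$$
If $w\ge p$, write the left side as $(v-w)(v+w-2p)+p^2(1-w)$. If $w\le p$, write it as $(v-p)^2+w(2p-p^2-w)$. In each case both terms are nonnegative.

**(b)** Let $\hat a$ and $\hat b$ be the averages inside the two expectations in Lemma 1. Put
$$\bar\eta=\frac1k\sum_{i\in F}\eta_i,\qquad\beta=\|\bar\eta-\pi\|_\infty/\pi_{\min}.$$
Then $\bar\eta/(1+\beta)\le\pi$ coordinatewise. Give weight $1/(1+\beta)$ to the empirical law of the $\eta_i$, and distribute the remaining weight over the vertices of the simplex so that the mean is $\pi$. Applying (2) to this law gives $\hat a/(1+\beta)\le\alpha_\pi(\hat b+2\beta)$. Since $\hat a\le\log K$ and $\alpha_\pi\ge\frac12$,
$$\hat b\ge\hat a/\alpha_\pi-2(1+\log K)\beta.$$

The vector $\bar\eta$ is the conditional expectation of the class frequencies in a uniform sample of $k$ coordinates of $\mathbf Y$. Thus
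$$\mathbb E\|\bar\eta-\pi\|_\infty\le k^{-1/2}+\mathbb E\|\hat\pi(\mathbf Y)-\pi\|_\infty.$$
Lemma 1 now gives $b(t,s)\ge a(t,s)/\alpha_\pi-\delta$. Also $b(t',s)\le2a(t',s)$, because a similarity bit is a function of two labels. Subtracting proves (6). ∎

### A.3 Proof of Lemma 3

Put $a_0=a(0,m)$, and define
$$z(t,s)=\max\{a_0-a(t,s),0\},\qquad\Lambda(t,s)=\int_0^tz(\lfloor\tau\rfloor,s)\,d\tau.$$
The function $z$ is nondecreasing in both arguments, and its increments in $t$ are at most $\delta$ by (5). Hence $\Lambda$ is nondecreasing in $s$. As a function of real $t$, it is convex and is linear between consecutive integers.

Fix integers $0\le s<m$ and $0\le t\le2(m-s-1)$. We claim that
$$\Lambda(t,s+1)-\Lambda(t,s)\ge\lambda z(t,s)-\mu a_0-3\delta.\tag{9}$$
If $z(t,s)=0$, this follows from monotonicity. Otherwise let $t_0\le t$ be the first index with $a(t_0,s)\le a_0$. Since $a(0,s)\ge a_0$, (5) implies $a(t_0,s)\ge a_0-\delta$. Dropping the nonnegative contributions of indices below $t_0$, and then using (4) and (6), we get
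$$\begin{aligned}
\Lambda(t,s+1)-\Lambda(t,s)&\ge\sum_{i=t_0}^{t-1}\bigl[a(i,s)-a(i,s+1)\bigr]\\
&=b(t_0,s)-b(t,s)\\
&\ge\lambda\bigl[z(t,s)-\delta\bigr]-\mu a_0-\delta.
\end{aligned}$$
This proves (9), as $\lambda\le2$.

The bound $\lambda\le2$ also gives $\Lambda(t+\lambda,s)-\Lambda(t,s)\le\lambda z(t,s)+\delta$. Consequently,
$$\Lambda(t,s+1)\ge\Lambda(t+\lambda,s)-\mu a_0-4\delta.\tag{10}$$
Between consecutive integers, the left side is linear in $t$ and the right side is convex. Thus (10) holds for all real $t\in[0,2(m-s-1)]$.

Apply (10) with $t=\lambda(m-s-1)$ for $s=m-1,\dots,0$. This gives
$$0=\Lambda(0,m)\ge\Lambda(\lambda m,0)-m(\mu a_0+4\delta).$$
Finally, $z(t,0)\ge a_0-a(n,0)$ for $t\ge n$, so $\Lambda(\lambda m,0)\ge(\lambda m-n)(a_0-a(n,0))$. ∎

### A.4 Proof of Lemma 4

**A finite game.** Fix patterns $\xi\in\mathcal X^N$. For $\mathbf y\in\mathcal Y^N$, let $e_\xi(\mathbf y)$ be the expected logarithmic loss of $A$ when its $n$ training examples and one test example are drawn without replacement from $(\xi_i,\mathbf y_i)_{i\le N}$. Cross-entropy dominates conditional entropy, so every prior satisfies
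$$a(n,0)\le E(n+1,0)-E(n,0)\le\mathbb E\,e_\xi(\mathbf Y).$$

A *rule* takes as input $\Pi$, the bits of the first $m$ pairs, and the labels $Z_{2m+1},\dots,Z_{2m+k}$. It outputs a probability vector with entries at least $1/(kK)$. Rules form a finite-dimensional compact convex set. Let $\ell(G,\mathbf y)$ be the logarithmic loss of rule $G$ on $Z_N$ when $\mathbf Y=\mathbf y$, averaged over $\Pi$. It is continuous and convex in $G$.

For any prior, the posterior law of $Z_N$ given these inputs has expected loss at most $a(0,m)$. Mixing it with the uniform law at weight $1/k$ produces a rule and costs at most $-\log(1-1/k)\le2/k$. By the hypothesis and the minimax theorem, some rule $G$ satisfies
$$\ell(G,\mathbf y)\le c\,e_\xi(\mathbf y)+\rho(\mathbf y)+2/k\quad\text{for all }\mathbf y.$$
Labelings with $e_\xi(\mathbf y)=\infty$ impose no constraint and are omitted from the game.

Let $G_\xi$ be the first rule in a fixed countable dense set that satisfies these inequalities with $3/k$ in place of $2/k$. This choice is measurable in $\xi$.

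**The candidates.** The $m+k$ pairs provide $N$ patterns. Keep the first $N-1$ patterns and the first $m$ bits, and draw $\Pi$ uniformly.

For each $v\in\mathcal Y^k$, define a predictor $q^v$ as follows. Given a test pattern $x$, put $X_N=x$ and $\xi_{\Pi(i)}=X_i$ for all $i$. Then evaluate $G_\xi$ on $\Pi$, the $m$ bits, and the guessed labels $v$.

Let $v^*$ consist of the true labels of $X_{2m+1},\dots,X_{2m+k}$. It does not depend on the test example. When that example is drawn from $P$, the permuted sample $(\xi,\mathbf y)$ has law $P^N$ and is independent of $\Pi$. Therefore
$$\mathbb EL_{\rm point}(q^{v^*})=\mathbb E\ell(G_\xi,\mathbf y),\qquad\mathbb Ee_\xi(\mathbf y)=L_{\rm point}(A).$$
Taking expectations in the defining inequality for $G_\xi$ proves the lemma. ∎

### A.5 Proofs of Theorem 1 and Corollary 1

Apply Lemma 4 to (7), with constant $\rho$. We obtain $2^k$ scores, bounded in absolute value by $\ln(2k)$, such that
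$$\mathbb E\min_fL_{\rm point}(f)\le\frac m{m-n}\Bigl(L_{\rm point}(A)+\frac{8m}n\delta_k\Bigr)+\frac3k.$$

It remains to select a score. As in the identity of Bao et al. (2022), independence gives $\mathbb E[Tf(X)f(X')]=(\mathbb E[Yf(X)])^2$. Splitting the logistic loss into its even and odd parts yields
$$L_{\rm clus}(f)=\mathbb E\log\Bigl(2\cosh\frac{f(X)}2\Bigr)-\frac{\sqrt{\mathbb E[Tf(X)f(X')]}}{2\ln2}.$$
Estimate both expectations with $k^3$ new pairs, replacing a negative estimate of the second by zero. By Hoeffding's maximal inequality, the expected largest error in either expectation over the list is $O(\log^2k/k)$.

Since $|\sqrt u-\sqrt v|\le\sqrt{|u-v|}$, the expected largest error in $L_{\rm clus}$ is $O(\log k/\sqrt k)$. Choosing the score with the smallest estimate proves Theorem 1.

For the corollary, multiply the classifier returned by $A$ by $\ln((1-r)/r)$. The resulting score has expected logistic risk at most $h(r)$, and (1) applies.

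To turn a score $f$ into a classifier, let $g=\operatorname{sign}(f-\zeta)$, where $\zeta$ is an independent standard logistic variable. At $(x,y)$, this classifier is correct with probability $(1+e^{-yf(x)})^{-1}$. Jensen's inequality, applied to both signs and then to the randomness of the learner, gives
$$\mathbb ER_{\rm clus}(g)\le1-2^{-\mathbb EL_{\rm clus}(f)}.\tag{11}$$
Combining (11) with (1) finishes the proof. ∎

### A.6 Proofs of Theorem 2 and Theorem 3(b)

**Construction.** Let $(V,W,Y)$ be a finitely supported random triple. Write $Q(\cdot\mid V,W)$ and $\bar Q(\cdot\mid V)$ for the conditional laws of $Y$. Using an independent copy of the triple, put
$$I_1=I(W;Y\mid V),\qquad I_2=I(W,W';T\mid V,V').$$
Suppose that $\alpha I_2<I_1$. Choose $\alpha I_2<R_-<R<R_+<I_1$, and let $M=\lceil2^{nR}\rceil$.

A pattern is $X=(V,W_1,\dots,W_M)$, where the $W_\theta$ are conditionally independent copies of $W$ given $V$. For $\theta\in\{1,\dots,M\}$, the label under $P_\theta$ has law $Q(\cdot\mid V,W_\theta)$. These distributions form the problem. Let $P_0$ be the reference distribution with the same marginal and with label law $\bar Q(\cdot\mid V)$.

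**Labels suffice.** Let $\Gamma_\theta$ be the likelihood ratio of $n$ labeled examples under $P_\theta$ relative to $P_0$. Under $P_\theta$, the law of large numbers gives $\Gamma_\theta>2^{nR_+}$ with probability tending to one.

For $\theta'\ne\theta$, conditional independence gives $\mathbb E_\theta\Gamma_{\theta'}=1$. By Markov's inequality and a union bound, the maximum likelihood estimate $\hat\theta$ is wrong with probability at most
$$\epsilon_n=o(1)+M2^{-nR_+}=o(1),$$
uniformly in $\theta$. Predict with $Q(\cdot\mid V,W_{\hat\theta})$, mixed with the uniform law at weight $\epsilon_n$. Its logarithmic risk is at most $H(Y\mid V,W)+o(1)$.

**Pairs do not suffice.** Put $u_0=\mathbb E\max_y\bar Q(y\mid V)$. The vector-valued functions
$$\Delta_\theta(X)=Q(\cdot\mid V,W_\theta)-\bar Q(\cdot\mid V)$$
are orthogonal in $L^2$ and have norm at most one. The accuracy of a classifier $g$ under $P_\theta$ is at most $u_0+\langle\mathbf e_g,\Delta_\theta\rangle$, where $\mathbf e_g$ is its one-hot encoding.

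Fix $\epsilon>0$. By Bessel's inequality, applied to each relabeling of $g$, at most $K!/\epsilon^2$ indices $\theta$ satisfy $R_{\rm clus}(g)<1-u_0-\epsilon$. Call this set of indices $S(g)$.

Under $P_\theta$, the likelihood ratio of $\alpha n+o(n)$ pairs relative to $P_0$ is at most $2^{nR_-}$ with probability tending to one. A change of measure shows that the output $g$ of any pair learner satisfies
$$\frac1M\sum_\theta\Pr\nolimits_\theta(\theta\in S(g))\le o(1)+\frac{2^{nR_-}K!}{M\epsilon^2}=o(1).$$
Since $\epsilon$ is arbitrary, the worst-case clustering error is at least $1-u_0-o(1)$.

**The three cases.** For Theorem 2(a), let $V$ be Bernoulli with mean $J$ and $W$ an independent uniform sign. Let $Y=W$ if $V=1$, and let $Y$ be an independent uniform sign otherwise. Then $I_1=J$, $I_2=J^2$, $H(Y\mid V,W)=1-J$, and $u_0=\frac12$.

For Theorem 2(b), let $V$ be constant and $W$ a uniform sign, and obtain $Y$ by flipping $W$ with probability $r$. Then $I_1=1-h(r)$, $I_2=1-h(2r(1-r))$, and $u_0=\frac12$. The classifier $W_{\hat\theta}$ has error at most $r+o(1)$. In both cases, the lower bound on $L_{\rm clus}$ follows from (11).

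For Theorem 3(b), take a law of $\eta$ whose ratio in (2) exceeds $\alpha$. Let $V=\eta$, draw $W$ from $\eta$, and set $Y=W$. The class prior is $\pi$, and $I_1/I_2$ equals that ratio. Moreover, $H(Y\mid V,W)=0$ and $u_0=\mathbb E\max_c\eta_c<1$. ∎

To compare the two thresholds in Section 3.2, put $\gamma=1-2r$ and use $I_1,I_2$ from Theorem 2(b). Expansion (8) gives $I_2\le\gamma^2I_1$ and $I_1\ge\gamma^2/(2\ln2)$. Thus $(1/I_1)/(I_1/I_2)\le2\ln2$.

### A.7 Proof of Theorem 3(a) and (c)

**(a)** Since $m>\alpha_\pi n\ge n/2$, Lemmas 2(b) and 3 apply. They give
$$a(0,m)\le\frac{2\alpha_\pi m}{m-\alpha_\pi n}\bigl(a(n,0)+2\delta\bigr).$$
This has the form required by Lemma 4. Under $P^N$, we have $\mathbb E\|\hat\pi-\pi\|_\infty\le N^{-1/2}\le k^{-1/2}$.

Replace each candidate predictor by its most probable label. A mistake incurs logarithmic loss at least one, so the expected error of the best candidate obeys the claimed bound.

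Let $R_{\rm pair}(g)$ be the error of predicting $T$ by whether $g(X)=g(X')$. We claim that
$$\tfrac12\pi_{\min}^2R_{\rm clus}(g)\le R_{\rm pair}(g)\le2R_{\rm clus}(g).\tag{12}$$
The upper bound is a union bound. For the lower bound, let $\sigma(c)$ be the most frequent prediction on class $c$, and put $d_c=P(Y=c,\ g(X)\ne\sigma(c))$. Pairs within class $c$ contribute at least $\pi_cd_c$ to $R_{\rm pair}$.

If $\sigma$ is a permutation, then $R_{\rm pair}\ge\pi_{\min}\sum_cd_c\ge\pi_{\min}R_{\rm clus}$. Otherwise, $\sigma(c)=\sigma(c')$ for two distinct classes. If $d_c>\pi_c/2$ or $d_{c'}>\pi_{c'}/2$, the pairs within that class contribute at least $\pi_{\min}^2/2$. If neither holds, the pairs across the two classes contribute that much. This proves (12).

Select the candidate with the smallest empirical pairwise error on $k^3$ new pairs. Its expected excess pairwise error over the best of the $K^k$ candidates is $O_K(1/k)$. Together with (12), this proves (a).

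**(c)** The constant vector $\eta=(1/K,\dots,1/K)$ has ratio $\log K/h(1/K)$ in (2), and gives $u_0=1/K$ in Appendix A.6. By the first inequality in (3), it remains to prove
$$\frac1K\sum_ch(\eta_c)\ge\frac{h(1/K)}{\log K}H(\eta)\tag{13}$$
for every probability vector $\eta$. This is equivalent to the sharp contraction of relative entropy under the coloring channel (Gu and Polyanskiy, 2023). We include a direct proof.

Put
$$\kappa=\frac{(K-1)\ln(K/(K-1))}{\ln K},\qquad\phi(x)=\kappa x\ln x-(1-x)\ln(1-x).$$
Then (13) says that $\sum_c\phi(\eta_c)\ge0$.

The function $\phi$ is strictly convex below $\kappa/(1+\kappa)$ and strictly concave above it. A minimizer of the sum therefore has at most one coordinate above that point, and all its other coordinates are equal. It suffices to consider
$$\psi(t)=\phi(1-t)+(K-1)\phi\Bigl(\frac t{K-1}\Bigr),\qquad0\le t\le t_*=1-\frac1K.$$
Direct calculation gives $\psi(0)=\psi(t_*)=\psi'(t_*)=0$ and
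$$t(1-t)\psi''(t)=\kappa-\frac{(K-1)(1-t)}{K-1-t}.$$
The right side is nondecreasing in $t$. Thus $\psi$ is first concave and then convex, with either part possibly empty. On the convex part, $\psi$ lies above its tangent at $t_*$, which is zero. On the concave part, it is nonnegative because it is nonnegative at both endpoints. This proves (13). ∎
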